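# How Accurately Can Logged Pools Measure a Shortlist's Oracle Ceiling?

Claude

*Autonomous unpublished manuscript*

## Abstract

A reranker confined to a proxy-score shortlist gains at most the shortlist's oracle ceiling over Best-of-$N$. That ceiling is measured on logged pools, which do not reveal exactly where the deployed threshold falls. How accurate can the measurement be? Take $P\to\infty$ prompts with $M$ i.i.d. candidates each, gold rewards in $[0,1]$, and a shortlist of expected size $1\le c\le N/2$. We show that the average fresh-generation ceiling can be estimated with vanishing worst-case error if and only if $cN=o(M\min\{M,\ln P\})$. Throughout this range, which includes budgets larger than the pool, the minimax absolute error is asymptotic to
$$\frac{\pi}{4}\Big(1-(1-c/N)^{N-1}\Big)\frac{\sqrt{c(N-c)}}{d}.$$
The degree $d$ solves an entropy equation. It is asymptotic to $\sqrt{M\ln P}$ when $\ln P=o(M)$ and reaches $M$ at $P=4^M$. For monotone proxies and bounded width we also find the exact constant, which involves Bernstein's constant and is forced already by calibrated proxies. The randomised-size subset protocol introduced with the ceiling is inconsistent at a fixed width and pool-to-budget ratio. At $M=4N$ and $c=1$, in a limiting calibrated example, it reports a recoverable share of 54 per cent when the true share is 100.

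## 1 Introduction

A logged pool can place a candidate on the wrong side of a shortlist's threshold. Anonymous (2026) define a shortlist by a proxy-score quantile and identify its *oracle ceiling*, the largest gain over Best-of-$N$ available to a second stage confined to it. They measure the ceiling on pools of typically $M=256$ candidates, with headline results at $N=64$. Their *primary protocol* draws a size-$N$ subset of the pool and shortlists the pool's top $\mathrm{Bin}(M,c/N)$ records.

The protocol computes the gain of this finite-pool policy exactly. As its authors note, the usual unbiasedness of subset averages does not extend to a shortlist cut on the pool, so they compare it with fresh generation by simulation. How close to the fresh-generation ceiling can this protocol, or any other, be guaranteed to come?

Uncertainty about the threshold smooths the ceiling as a function of width, and averaging over prompts leaves the resulting bias in place. Signed weights can undo the smoothing up to a polynomial degree set by $M$ and $P$. We find that degree to first order, and construct benchmarks on which no estimator can go further.

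**Contributions.** The results concern gold rewards in $[0,1]$, widths $1\le c\le N/2$ and $P\to\infty$.

- **A lower bound with its exact constant.** We determine the minimax error for arbitrary proxies wherever it tends to zero, and for monotone proxies at bounded width in the same range (Theorem 3.1). No further relation between $N$, $M$ and $P$ is assumed.
- **An estimator that attains it.** The estimator uses only ranks and gold rewards. It takes no size-$N$ subsets, so it also applies when $N>M$.
- **The distance to the primary protocol.** At fixed $c$ and $M/N$, with $N\to\infty$, that protocol keeps a constant bias while the minimax error vanishes. For bounded $c$ and $M/N\to\infty$, its worst-case error on monotone proxies is asymptotically at least $4d/\sqrt M$ times the minimum.

## 2 Related Work and Positioning

**Evaluation from logged pools.** For $M\ge N$, subset averages are unbiased for every quantity determined by the draw alone (Hoeffding, 1948; Nakano et al., 2021). Beyond the pool size, pass@$N$ is only partly identified (Singh & Singh, 2026), and it is consistently estimable exactly when $N=o(M\min\{M,\ln P\})$; see the account in Lin et al. (2026, Section 6). The ceiling's boundary has the additional factor $c$, so it can bind when $N<M$.

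**Many prompts with few samples each.** The resolution $(M\min\{M,\ln P\})^{-1/2}$ is known from learning populations of binomial parameters (Tian et al., 2017; Vinayak et al., 2019). The closest results are those of Zhang & Amini (2026) and Lin et al. (2026) for threshold metrics and piecewise polynomial metrics of a success probability, and of Bourarach et al. (2026) for average quantile functions. They determine rates up to constants, and Lin et al. leave the sharp constants of their problem open. Our target is a nonlinear functional of the whole joint law of rank and gold, and it changes with $N$ and $c$. We obtain its leading constant, including across the transition $\ln P\asymp M$.

**Borrowed methods.** Pairing polynomial estimators with moment-matched priors is due to Lepski et al. (1999) and Cai & Low (2011). The latter obtain Bernstein's constant in an exact risk for bounded Gaussian means. Bourarach et al. use signed order-statistic weights and families affine in a hidden parameter, and Lin et al. use a background law in their lower bound. We use all of these ideas.

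Two additional estimates give the constants. Lemma B.1 bounds the distance between moment-matched binomial mixtures, and Lemma B.5 bounds the coefficients of unbiased estimators, a step also studied by Vinayak et al. Their exponents match and neither loses a power of $M$, which would change the constant when $P$ is polynomial in $M$.

## 3 The Ceiling and Its Minimax Error

**Setup.** A prompt is a law $\mu$ of a proxy reward $\widehat R$ and a gold reward $R^\star\in[0,1]$. Candidates are ranked by proxy, with independent uniform keys breaking ties. Let $U$ be the probability that a fresh candidate outranks a given one, so $U$ is uniform on $[0,1]$. With $p=c/N$, the shortlist is $\{U\le p\}$.

In an i.i.d. draw of $N$ candidates, the *pick* has the smallest $U$. The draw is a *hit* if it contains a shortlist member. The oracle ceiling, written $Z\Lambda_N$ by Anonymous (2026), is
$$\Gamma(\mu)=\mathbb E\Big[\Big(\max_{i:\,U_i\le p}R^\star_i-R^\star_{\rm pick}\Big)\mathbf 1_{\rm hit}\Big].$$
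Its ratio to Best-of-$N$ regret is the *recoverable share*.

**The measurement problem.** A benchmark consists of unknown laws $\mu_1,\dots,\mu_P$. An estimator sees independent pools of $M$ i.i.d. records from each law, with both rewards, and may use additional randomness. For a class $\mathcal C$ of laws,
$$\mathrm{Risk}_{\mathcal C}=\inf_{\widehat\Gamma}\ \sup_{\mu_1,\dots,\mu_P\in\mathcal C}\ \mathbb E\Big|\widehat\Gamma-\frac1P\sum_{i=1}^P\Gamma(\mu_i)\Big|.$$
The prompts are fixed, so no error comes from sampling them.

Write $q_v(u)=\Pr[R^\star>v\mid U=u]$. The class $\mathrm{all}$ contains every law. The class $\mathrm{mon}$ contains those for which $q_v(u)$ is nonincreasing in $u$ for every $v$. A proxy is *calibrated* if $\mathbb E[R^\star\mid\widehat R]=\widehat R$.

**The effective degree.** Put
$$I(\alpha)=\tfrac12\big[(1+\alpha)\ln(1+\alpha)+(1-\alpha)\ln(1-\alpha)\big],\qquad \ell=\min\{\ln P,\ M\ln4\},$$
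and define $d\in(0,M]$ by
$$2M\,I(d/M)=\ell. \tag{1}$$
The series $I(\alpha)=\sum_{k\ge1}\alpha^{2k}/(2k(2k-1))$ gives
$$M\ell/\ln 4\le d^2\le M\ell. \tag{2}$$
It also gives $d\sim\sqrt{M\ln P}$ when $\ln P=o(M)$. We have $d=M$ exactly when $P\ge4^M$.

Call a real function on $\mathbb R$ *band-limited* if it extends to an entire function of exponential type at most one. Bernstein's constant is
$$\beta=\inf_{\tau\text{ band-limited}}\ \sup_{s\in\mathbb R}\big||s|-\tau(s)\big|=0.28016\ldots$$
(Varga & Carpenter, 1985; Lubinsky, 2007).

**Theorem 3.1 (Minimax error of the ceiling).** *Take any sequence of $(N,c,M,P)$ with $1\le c\le N/2$, $P\to\infty$ and $cN/d^2\to0$. For $\mathcal C\in\{\mathrm{all},\mathrm{mon}\}$,*
$$\mathrm{Risk}_{\mathcal C}=\big(\kappa_{\mathcal C}L_{\mathcal C}+o(1)\big)\frac{\sqrt{c(N-c)}}{d},$$
*where*
$$\kappa_{\rm all}=\frac\pi4,\qquad L_{\rm all}=1-(1-p)^{N-1},$$
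$$\kappa_{\rm mon}=\frac\beta2,\qquad L_{\rm mon}=\max_{0\le a\le1}a\big[(1-ap)^{N-1}-(1-p)^{N-1}\big].$$
*Both lower bounds hold with a binary gold. The monotone one holds with calibrated proxies.*

We have $L_{\rm all}\ge1/2$ and $c4^{-c}/8\le L_{\rm mon}\le1/c$. The formula is therefore an asymptotic equivalence at every width for arbitrary proxies, and at bounded width for monotone ones. For monotone proxies with $c\to\infty$, it says only that the risk is $o(\sqrt{cN}/d)$.

**Corollary 3.2 (When the ceiling can be measured).** *If $1\le c\le N/2$ and $P\to\infty$, then $\mathrm{Risk}_{\rm all}\to0$ if and only if $cN=o(M\min\{M,\ln P\})$.*

**A pool of four budgets.** Let $M=4N\to\infty$, $c=1$ and $P\to\infty$ with $\ln P=o(M)$. The two risks are then asymptotically about $0.248/\sqrt{\ln P}$ and $0.0085/\sqrt{\ln P}$. By comparison, the oracle gain of a fixed top-$k$ list depends on the draw alone. Its subset average is unbiased, with standard deviation at most $\frac12\sqrt{N/(MP)}=1/(4\sqrt P)$ (Hoeffding, 1948).

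**Where the constants come from.** Write $F_v(u)=\int_0^u q_v$. The factor $L_{\mathcal C}$ bounds the ceiling's local slope in the width.

**Lemma 3.3 (Slope of the ceiling).** *We have $\Gamma(\mu)=N\int_0^p\gamma(u)\,du$, where*
$$\gamma(u)=\int_0^1q_v(u)\big[(1-F_v(u))^{N-1}-(1-u)^{N-1}\big]\,dv\in[0,1]. \tag{3}$$
*If $\mu\in\mathcal C$ and $0<\eta<p\le1/2$, then on $[p-\eta,p+\eta]$ the function $\gamma$ is within $3N\eta$ of a function $\psi$ with values in $[0,L_{\mathcal C}]$. For $\mathcal C=\mathrm{mon}$, $\psi$ can be taken nonincreasing.*

All proofs are in Section B.

## 4 Which Benchmarks Are Hardest to Measure?

Both constructions have one hidden parameter $y\in[0,1]$ per prompt.

**Two blocks, for calibrated proxies.** Fix $0<a<1$. With probability $y$, a candidate has proxy $a$ and a Bernoulli$(a)$ gold. Otherwise both rewards are zero. This law is calibrated and monotone. By (3), its ceiling is
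$$f(y)=N\int_0^{\min\{y,p\}}a\big[(1-au)^{N-1}-(1-u)^{N-1}\big]\,du, \tag{4}$$
which has a kink at $y=p$.

**A sliding band, for arbitrary proxies.** Fix a small $\delta$ and a pattern $\chi:[0,\delta]\to\{0,1\}$, and put $x=(1-\delta)y$.

- With probability $x$, the proxy is $1$ and the gold is zero.
- With probability $\delta$, the proxy is $-V$ and the gold is $\chi(V)$, for $V$ uniform on $[0,\delta]$.
- Otherwise the proxy is $-1$ and the gold is zero.

A candidate in the middle band has $U=x+V$, so the ceiling is
$$f(y)=N\int_0^{\min\{\delta,(p-x)_+\}}\chi(v)\Big[\Big(1-\int_0^v\chi\Big)^{N-1}-(1-x-v)^{N-1}\Big]dv. \tag{5}$$
Changing $y$ slides the band across the threshold, while the records in the band carry no information about $y$. An alternating pattern makes $f$ oscillate too quickly for a polynomial of degree $d$ to follow.

**Reduction to approximation.** In either family a pool can be simulated from a $\mathrm{Bin}(M,y)$ count without knowing $y$. Arrange that many successes at random among $M$ trials, and generate a top-block record for each success and a bottom-block record for each failure. For the second family, then replace each record independently by a band record with probability $\delta$.

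Write $u_\theta=\sin^2(\theta/2)$. Let $\mathcal E_D(f)$ be the best uniform error on $[0,1]$ of approximating $f$ by a polynomial of degree less than $D$.

**Proposition 4.1 (Error beyond the effective degree).** *Fix $0<\varepsilon<1$, let $M,P\to\infty$, and set $D=\lceil(1+\varepsilon)d\rceil$. Suppose $\theta\mapsto f(u_\theta)$ is $K$-Lipschitz, where $f$ and $K$ may vary along the sequence. Every estimator of $P^{-1}\sum_i f(y_i)$ from independent counts $X_i\sim\mathrm{Bin}(M,y_i)$ has worst-case mean absolute error at least*
$$(1-\varepsilon)\,\mathcal E_D(f)-o(K/d).$$

## 5 An Estimator That Attains the Bound

We replace the threshold and the powers in (3) by polynomials, and estimate the result without bias. Fix $0<\varepsilon<1/10$ and put $D=\lfloor(1-5\varepsilon)d\rfloor$.

**The threshold.** Let $k$ be the even, band-limited kernel that Lemma B.3 gives for $\mathcal C$ and $\varepsilon$. Define
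$$Q(u_\theta)=\int_{\mathbb R}k(s)\,\mathbf 1\{u_{\theta-s/D}\le p\}\,ds.$$
The right side is a cosine polynomial, so $Q$ is a polynomial of degree at most $D$.

**The budget.** Let $\xi\sim\mathrm{Bin}(2N-2,\frac12)-(N-1)$, so that $(1-u_\theta)^{N-1}=\mathbb E\cos(\xi\theta)$. Following Newman & Rivlin (1976), in the form used by Sachdeva & Vishnoi (2014), truncate this to
$$G(u_\theta)=\mathbb E\big[\cos(\xi\theta)\mathbf 1\{|\xi|\le\varepsilon d\}\big].$$
Because $N=o(d^2)$, this degree suffices even when $N>M$.

**The weights.** For a polynomial $H(F,u)$ of total degree at most $n$, let $[H]_n(a,j)$, $0\le a\le j\le n$, be its Bernstein coefficients. They form the unique array satisfying
$$\mathbb E\,[H]_n(A,J)=H(F,u)\quad\text{whenever}\quad(A,J-A,n-J)\sim\mathrm{Mult}(n;F,u-F,1-u).$$
Take $H(F,u)=Q(u)\big(G(F)-G(u)\big)$ and $b=[H]_{M-1}$. In one pool, let $J_i$ count the records that outrank record $i$, and let $A_i(v)$ count those among them with gold above $v$. The pool's estimate is
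$$\widehat\Gamma_{\rm pool}=\frac NM\sum_{i=1}^M\int_0^{R_i^\star}b\big(A_i(v),J_i\big)\,dv. \tag{6}$$

**Proposition 5.1 (Bias and variance).** *Under the hypotheses of Theorem 3.1, eventually along the sequence and uniformly over $\mu\in\mathcal C$,*
$$\big|\mathbb E\widehat\Gamma_{\rm pool}-\Gamma(\mu)\big|\le\big((\kappa_{\mathcal C}+\varepsilon)L_{\mathcal C}+o(1)\big)\frac{\sqrt{c(N-c)}}D,$$
$$\operatorname{Var}\widehat\Gamma_{\rm pool}\le C_\varepsilon\,\ell^4e^{(1-2\varepsilon)\ell}\,\frac{cN}{d^2}.$$

Since $P\ge e^\ell$ and $\ell\to\infty$, the average of (6) over prompts has standard deviation $o(\sqrt{cN}/d)$. Letting $\varepsilon\downarrow0$ gives the upper bounds of Theorem 3.1.

## 6 How Far Is the Primary Protocol from the Limit?

Give every prompt the two-block law with $y=p$. Every correct candidate is then in the population shortlist, so the true recoverable share is 100 per cent. The primary protocol draws its shortlist size independently of the number of such members in the pool, and often cuts some of them.

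**Proposition 6.1 (Bias on a calibrated proxy).** *Let $M\ge N$ and $1\le c\le N/2$. Put*
$$\pi_j=\Pr[\mathrm{Bin}(M,p)\ge j],\qquad g_j=\frac{Na}{M}\,\mathbb E\big[(1-a)^{K_j}\mathbf 1\{K_j\ge1\}\big],$$
*where $K_j$ counts marked records in $N-1$ draws without replacement from $M-1$ records, of which $j-1$ are marked. On the law above:*

1. *The ceiling is $\sum_jg_j\pi_j$, and the protocol's expected report is $\sum_jg_j\pi_j^2$.*
2. *If $c$ and $a$ are fixed, $N\to\infty$ and $M/N\to\lambda<\infty$, their difference has a positive limit.*
3. *If $c$ is bounded, $M/N\to\infty$ and $a$ attains $L_{\rm mon}$, their difference is at least $(L_{\rm mon}-o(1))\sqrt{c(N-c)/(\pi M)}$.*

The bias does not depend on $P$. In case 2 the minimax error vanishes as $P\to\infty$. In case 3 the ratio of the bias to $\mathrm{Risk}_{\rm mon}$ is asymptotically at least $2d/(\beta\sqrt{\pi M})$, which exceeds $4d/\sqrt M$.

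**The reported share.** Take $M=4N$ and $c=1$. Let $P\to\infty$, then $N\to\infty$, then $a\to0$. With $\pi_j=\Pr[\mathrm{Poisson}(4)\ge j]$, the reported share tends to
$$\frac e4\sum_{j\ge2}\big(1-(3/4)^{j-1}\big)\pi_j^2\approx0.54. \tag{7}$$

## 7 Conclusion

For bounded gold, $1\le c\le N/2$ and many prompts, logged pools determine the ceiling in the worst case exactly when $cN=o(d^2)$. Theorem 3.1 gives the smallest error in that range. At a fixed width and pool-to-budget ratio, it falls only as $1/\sqrt{\ln P}$ while $\ln P=o(M)$, even for calibrated proxies.

The theorem is asymptotic and gives no numerical error bar at 200 prompts. Its hard laws change abruptly near the threshold, so it is consistent with the small gaps that Anonymous (2026) find for smooth copulas. A faster rate requires further assumptions, such as smoothness, or information about the threshold from outside the pool.

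## A Notation and Classical Facts

Constants $C$ may depend on $\varepsilon$ and the fixed kernel $k$, but not on $N,c,M,P$ or $\mu$. Inequalities are asserted eventually along the sequence. Under the hypotheses of Theorem 3.1, write
$$r=\sqrt{cN}/d\to0,\qquad h=\sqrt{p(1-p)}/D,$$
with the value $D\asymp d$ of the relevant section. Then $d,M,\ell\to\infty$, and
$$Nh\asymp r,\qquad d\sqrt p=c/r\to\infty,\qquad d^{-2}\le h\le 1/N\le p. \tag{8}$$
Let $\theta_p\in(0,\pi/2]$ solve $u_{\theta_p}=p$. Taylor's theorem gives
$$|u_{\theta_p+s/D}-p-hs|\le s^2/(4D^2)=o(h)\,s^2. \tag{9}$$
We also use $I(\alpha)=\sup_{t\ge0}(\alpha t-\ln\cosh t)$, attained at $t=\operatorname{artanh}\alpha$ when $\alpha<1$.

The following facts are classical. For F1–F4 see Timan (1963), Boas (1954) and Cai & Low (2011).

- **F1 (Jackson).** If $f(u_\theta)$ has a $K$-Lipschitz $(m-1)$-th derivative in $\theta$, for $m=1$ or $2$, then $\mathcal E_D(f)\le CK/D^m$.
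- **F2 (Duality).** For continuous $f$, there are probability measures $\nu_\pm$ on $[0,1]$ with equal moments of all orders below $D$ and $\int f\,d(\nu_+-\nu_-)=2\mathcal E_D(f)$.
- **F3 (Bernstein).** A polynomial of degree $m$ bounded by one on $[0,1]$ is bounded by $e^{mt}$ on the ellipse $|z|+|1-z|\le\cosh t$.
- **F4 (Paley–Wiener–Schwartz; Bernstein).** A real function of polynomial growth agrees almost everywhere with a band-limited one exactly when its Fourier transform is supported in $[-1,1]$. A bounded or integrable band-limited $\tau$ has every derivative bounded on $\mathbb R$, and $\tau(z)=O(e^{|\operatorname{Im}z|})$.
- **F5 (see Vaaler, 1985).** Some band-limited $\tau$ has $\int_{\mathbb R}|\tau-\operatorname{sgn}|=\pi$.
- **F6 (Pólya, 1949).** An even continuous function that is convex on $[0,\infty)$ and tends to zero is the Fourier transform of a finite, positive, even measure.

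## B Proofs

### B.1 The slope of the ceiling

*Proof of Lemma 3.3.* Call a candidate *good* at level $v$ if its gold exceeds $v$. The oracle's gain is the integral over $v$ of the indicator that the highest-ranked good candidate is a member and is not the pick.

Given a good candidate at $U=u$, the probability that no good candidate outranks it is $(1-F_v(u))^{N-1}$. The probability that nothing outranks it is $(1-u)^{N-1}$. Subtracting, and summing over the $N$ candidates, gives (3).

The bracket in (3) is a difference of two nonincreasing $N$-Lipschitz functions of $u$, so it is $N$-Lipschitz. For an arbitrary law and $|u-p|\le\eta$, we have $\gamma(u)\le1-(1-u)^{N-1}\le L_{\rm all}+N\eta$. Take $\psi=\min\{\gamma,L_{\rm all}\}$.

For a monotone law, define $\psi_0$ by (3) with the bracket frozen at $u_0=p-\eta$. It is nonincreasing and within $2N\eta$ of $\gamma$. With $a=q_v(u_0)$, monotonicity gives $q_v(u)\le a$ for $u\ge u_0$, and $F_v(u_0)\ge au_0$. The integrand of $\psi_0$ is therefore at most
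$$a\big[(1-au_0)^{N-1}-(1-u_0)^{N-1}\big]\le L_{\rm mon}+N\eta.$$
Take $\psi=\min\{\psi_0,L_{\rm mon}\}$. ∎

### B.2 The lower bounds

Write $B_j(y)=\binom Mjy^j(1-y)^{M-j}$ and $m_\nu(j)=\int B_j\,d\nu$.

**Lemma B.1 (A dominating mixture).** *Let $\nu_\pm$ be probability measures on $[0,1]$ with equal moments of all orders below $D$, and let $Dt\ge1$. There is a probability measure $\nu_0$ on $[0,1]$ such that, for every $j$,*
$$|m_{\nu_+}(j)-m_{\nu_-}(j)|\le\rho\,m_{\nu_0}(j),\qquad \rho=4(1+Dt)e^{-Dt}\cosh^Mt.$$

*Proof.* Define an even function $w$ by $w(x)=1/\cosh(xt)$ for $x\ge D$, continued on $[0,D]$ by its tangent at $D$. The function $1/\cosh$ is convex on $[1,\infty)$. By F6, $w$ is therefore the transform of a positive even measure $\sigma$, of mass $w(0)\le2(1+Dt)e^{-Dt}$.

Expand $B_j(u_\theta)=\sum_{n=0}^Ma_n\cos n\theta$. Then
$$\int\operatorname{Re}B_j(u_{\theta+s+it})\,\sigma(ds)=\sum_na_n\cosh(nt)\,w(n)\cos n\theta.$$
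This differs from $B_j(u_\theta)$ by a polynomial in $u_\theta$ of degree below $D$. Regarding $\nu_\pm$ as laws of $\theta\in[0,\pi]$, we obtain
$$|m_{\nu_+}(j)-m_{\nu_-}(j)|\le\iint|B_j(u_{\theta+s+it})|\,\sigma(ds)\,(\nu_++\nu_-)(d\theta).$$

For real $x$, we have $|u_{x+it}|=(\cosh t-\cos x)/2$ and $|1-u_{x+it}|=(\cosh t+\cos x)/2$. Hence
$$|B_j(u_{x+it})|=\cosh^Mt\cdot B_j\Big(\frac12-\frac{\cos x}{2\cosh t}\Big).$$
Let $\nu_0$ be the law of the last argument when $x=\theta+s$ and $(s,\theta)$ follows the normalised measure $\sigma\otimes(\nu_++\nu_-)$. The normalising mass is $2w(0)$, which gives $\rho$. ∎

*Proof of Proposition 4.1.* We build two priors that the counts cannot distinguish, and then show that they separate the target.

*Indistinguishable priors.* Take $\nu_\pm$ from F2, and put $\nu'_\pm=(1-\varepsilon)\nu_\pm+\varepsilon\nu_0$. If $D>M$, the two count laws coincide for any $\nu_0$.

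Otherwise $d<M$, so $\ell=\ln P$. Choose $t=\operatorname{artanh}(d/M)$. By (2), $Dt\ge d^2/M\to\infty$. Take $\nu_0$ from Lemma B.1. Equation (1) gives $e^{-dt}\cosh^Mt=P^{-1/2}$, so
$$\rho\sqrt P\le4(1+Dt)e^{-\varepsilon Dt/(1+\varepsilon)}\to0.$$
The $\chi^2$-divergence between $m_{\nu'_+}$ and $m_{\nu'_-}$ is at most $\rho^2/\varepsilon$. Between their $P$-fold products it is at most $(1+\rho^2/\varepsilon)^P-1\to0$. Their total variation distance thus tends to zero.

*Concentration after centring.* Draw the $y_i$ i.i.d. from $\nu'_\pm$, and put $W_i=f(y_i)-f(X_i/M)$. The angles of $y$ and $\hat y=X/M$ differ by at most $\pi$ times the distance between $(\sqrt y,\sqrt{1-y})$ and $(\sqrt{\hat y},\sqrt{1-\hat y})$. For $0<y<1$, that squared distance is at most $(\hat y-y)^2/(y(1-y))$, and at the endpoints it is zero. Hence $\mathbb EW_i^2\le\pi^2K^2/M$.

The average of the $W_i$ is therefore within $\pi K/\sqrt{MP}$ of its mean $w_\pm$, in expected absolute value. By (2), this is $o(K/d)$.

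*Separation of the means.* Let $\bar f(y)=\mathbb E_yf(X/M)$ and $\delta_j=M[f((j+1)/M)-f(j/M)]$. Then
$$|\delta_j|\le KM\int_0^1\frac{dv}{\sqrt{(j+v)(M-j-v)}}\le\frac{\pi KM}{\sqrt{(j+1)(M-j)}}\le\pi K\sqrt M.$$
For $X'\sim\mathrm{Bin}(M-1,y)$, the binomial theorem gives
$$\mathbb E\frac1{(X'+1)(M-X')}\le\frac1{M(M+1)y(1-y)},$$
so $\mathbb E\delta_{X'}^2\le\pi^2K^2/(y(1-y))$. Now
$$\bar f'(y)=\mathbb E\delta_{X'},\qquad y(1-y)\bar f''(y)=\mathbb E\big[\delta_{X'}(X'-(M-1)y)\big].$$
Both are at most $\pi K\sqrt M$ in absolute value, the second by Cauchy–Schwarz. Thus $\bar f(u_\theta)$ has second derivative $O(K\sqrt M)$ in $\theta$. By F1 and (2), $\mathcal E_D(\bar f)=o(K/d)$. It follows that
$$w_+-w_-=(1-\varepsilon)\int(f-\bar f)\,d(\nu_+-\nu_-)\ge2(1-\varepsilon)\mathcal E_D(f)-o(K/d).$$

*The two-point bound.* Given any estimator, subtract $P^{-1}\sum_if(X_i/M)$ from it and call the result $Y$. The estimator's Bayes error under $\nu'_\pm$ is at least $\mathbb E_\pm|Y-w_\pm|-o(K/d)$. Since the two data laws are at total variation distance $o(1)$,
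$$\mathbb E_+|Y-w_+|+\mathbb E_-|Y-w_-|\ge(1-o(1))\,|w_+-w_-|.$$
Finally, $\mathcal E_D(f)=O(K/d)$ by F1, which proves the claim. ∎

**Lemma B.2 (Passing to the line).** *Suppose $f(u_\theta)$ is $CK$-Lipschitz in $\theta$ and, for some angles $\theta_0$ along the sequence,*
$$\frac DK\big[f(u_{\theta_0+s/D})-f(u_{\theta_0})\big]\to\varphi(s)\quad\text{for every }s.$$
*Then $\liminf D\mathcal E_D(f)/K$ is at least the uniform distance from $\varphi$ to the band-limited functions.*

*Proof.* The rescaled functions are bounded by $C|s|$, so they converge as tempered distributions. Each is the sum of a function with spectrum in $[-1,1]$, obtained from the best polynomial, and an error of supremum norm $D\mathcal E_D(f)/K$. These norms are bounded by F1.

Along a subsequence attaining the lower limit, the errors have a weak-* limit in $L^\infty$, with norm at most that lower limit. Subtracting it from $\varphi$ leaves a function with spectrum in $[-1,1]$. Apply F4. ∎

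*Proof of the lower bounds in Theorem 3.1.* Take $D=\lceil(1+\varepsilon)d\rceil$ and $K=\sqrt{c(N-c)}$, so $K/D=Nh$. It suffices to treat subsequences along which $L_{\mathcal C}$ converges, to $L$ say.

*Monotone proxies.* Use (4), with $a$ attaining $L_{\rm mon}$. The function $f$ is $N$-Lipschitz and constant beyond $p$, so $f(u_\theta)$ is $N\sqrt p$-Lipschitz. The integrand in (4) is $L_{\rm mon}+O(N|u-p|)$. By (8) and (9), Lemma B.2 applies at $\theta_0=\theta_p$ with
$$\varphi(s)=L\min\{s,0\}=\tfrac L2(s-|s|).$$
The distance from $\varphi$ to the band-limited functions is $L\beta/2$.

*Arbitrary proxies.* Use (5), with
$$\delta=\sqrt{h/N},\qquad\chi(v)=\mathbf 1\big\{\sin\big((1+\varepsilon)(\delta/2-v)/h\big)>0\big\}.$$
Then $N\delta\to0$, $\delta/p\to0$ and $\delta/h\to\infty$. As a function of $x$, the ceiling is $2N$-Lipschitz and vanishes for $x\ge p$. Hence $f(u_\theta)$ is $CK$-Lipschitz. For almost every $x\in(p-\delta,p)$, its derivative in $x$ is
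$$-N\big[L_{\rm all}\,\chi(p-x)+O(N\delta)\big].$$

Choose $\theta_0\in(0,\pi)$ to correspond to $x=p-\delta/2$. As in (9), the angle $\theta_0+s/D$ corresponds to $x=p-\delta/2+hs+o(h)$. Lemma B.2 therefore applies with
$$\varphi(s)=-L\int_0^s\mathbf 1\{\sin((1+\varepsilon)s')>0\}\,ds'.$$
Up to an affine function, this is a triangular wave with extreme values $\pm\pi L/(4(1+\varepsilon))$, attained at spacing $\pi/(1+\varepsilon)$.

Suppose a band-limited $\tau$ were uniformly closer to this wave than its amplitude. Then $\tau$ would be bounded and would change sign between consecutive extremes. Its number $n(x)$ of zeros of modulus at most $x$ would satisfy $n(x)\ge2(1+\varepsilon)x/\pi-O(1)$. But F4 and Jensen's formula give
$$\int_1^T\frac{n(x)}x\,dx\le\frac{2T}\pi+O(\ln T),$$
a contradiction for large $T$. The distance is thus at least $\pi L/(4(1+\varepsilon))$.

In both cases, combine Lemma B.2 with Proposition 4.1 and the simulation of Section 4, and let $\varepsilon\downarrow0$. ∎

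### B.3 The upper bounds

For an odd integrable function $\omega$, define
$$\|\omega\|_{\rm all}=\frac12\int|\omega|,\qquad\|\omega\|_{\rm mon}=\sup_x\Big|\int_{-\infty}^x\omega\Big|.$$
If $\psi:\mathbb R\to[0,L]$, with $\psi$ nonincreasing in the monotone case, then
$$\Big|\int\psi\,\omega\Big|\le L\|\omega\|_{\mathcal C}. \tag{10}$$
In the first case, subtract $L/2$ from $\psi$. In the second, integrate over the superlevel sets of $\psi$, which are half-lines.

**Lemma B.3 (The kernel).** *For each class and each $\varepsilon>0$, there is an even, band-limited Schwartz function $k$ with $\int k=1$ such that $\omega(s)=\int_s^\infty k-\mathbf 1\{s\le0\}$ satisfies $\|\omega\|_{\mathcal C}\le\kappa_{\mathcal C}+\varepsilon$.*

*Proof.* For $\mathrm{all}$, let $w=\operatorname{sgn}$ and take $\tau$ from F5. For $\mathrm{mon}$, let $w(s)=|s|$ and take a band-limited $\tau$ with $\|\tau-w\|_\infty\le\beta+\varepsilon$. By symmetrising, assume that $\tau$ has the parity of $w$.

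Fix an even, band-limited Schwartz function $\phi$ with $0\le\phi\le1=\phi(0)$. Put $\tau_0=(\phi*w)/\int\phi$, so that $\tau_0-w$ decays rapidly. Define
$$\tau_\eta(s)=\tau_0(s)+\phi(\eta s)\big(\tau(s)-\tau_0(s)\big).$$
By F4, the second term is Schwartz, with spectrum in $[-1-\eta,1+\eta]$. Moreover,
$$\tau_\eta-w=\phi(\eta\,\cdot)(\tau-w)+(1-\phi(\eta\,\cdot))(\tau_0-w),$$
and the last term tends to zero in $L^1$ and $L^\infty$ as $\eta\downarrow0$.

Take $k=\tau_\eta'/2$ for $\mathrm{all}$ and $k=\tau_\eta''/2$ for $\mathrm{mon}$. Each is even and Schwartz, with integral one. The respective values of $\|\omega\|_{\mathcal C}$ are $\frac14\|\tau_\eta-w\|_1$ and $\frac12\|\tau_\eta-w\|_\infty$. Dilating $k$ by $1+\eta$, preserving its integral, makes it band-limited and multiplies these values by $1+\eta$. Take $\eta$ small. ∎

**Lemma B.4 (Envelopes).** *For $s\ne0$, $Q(p+hs)-\mathbf 1\{s\le0\}\to\omega(s)$. On $[0,1]$ we have $|G|\le1$ and*
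$$|Q(u)-\mathbf 1\{u\le p\}|+h|Q'(u)|\le C(1+|u-p|/h)^{-2}, \tag{11}$$
$$|Q(u)|\le C(1+u/p)^{-2},\qquad |Q(u)G'(u)|\le CN(1+Nu)^{-2}, \tag{12}$$
$$|G(u)-(1-u)^{N-1}|\le Cr^4/c^2. \tag{13}$$

*Proof.* The limit follows from (9) and $D\theta_p\to\infty$.

Put $T(\theta)=Q(u_\theta)$ and $\sigma=D|\theta-\theta_p|$. For $\theta\in[0,\pi]$, the nearest jump of $\mathbf 1\{u_\theta\le p\}$ is at $\theta_p$. Rapid decay of $k$ and $k'$ gives
$$|T-\mathbf 1\{\theta\le\theta_p\}|+|T'|/D+|T''|/D^2\le C(1+\sigma)^{-5}.$$
By (9), $1+|u_\theta-p|/h\le(1+\sigma)^2$. This proves the first part of (11).

For the second part, use $Q'(u_\theta)=2T'(\theta)/\sin\theta$. On $[\theta_p/2,3\pi/4]$ we have $\sin\theta\ge\sqrt p/C$, which suffices. Elsewhere, $T'(0)=T'(\pi)=0$ gives $|Q'|\le CD^2(1+\sigma)^{-5}$. There $\sigma\ge D\sqrt p$, so $|Q'|\le Ch^{-1}(1+\sigma)^{-4}$. This proves (11). Since $h\le p$, the first bound in (12) follows.

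We have $\mathbb E\xi^4\le CN^2$, $\mathbb E\xi^6\le CN^3$ and $N^2/d^4=r^4/c^2$. Markov's inequality gives (13). The derivative of $\cos n\theta$ with respect to $u_\theta$ is at most $2n^2$ in absolute value, so likewise
$$|G'(u)|\le N(1-u)^{N-2}+CNr^4/c^2.$$
The second bound in (12) now follows from the first and $c(1+u/p)\ge1+Nu$. ∎

**Lemma B.5 (Coefficients keep the envelope).** *Let $n\in\{M-1,M-2\}$, and let $f,g$ be polynomials with $\deg f+\deg g\le(1-4\varepsilon)d$. Suppose that on $[0,1]$,*
$$|g|\le1,\qquad |f(u)|\le(1+|u-x_0|/w)^{-2},$$
*where $x_0\in[0,1]$ and $w\ge\frac12\max\{\sqrt{x_0}/d,\ d^{-2}\}$. Then, with $\Theta=e^{(1/2-\varepsilon)\ell}$,*
$$\big|[f(u)g(F)]_n(a,j)\big|\le C\,\Theta\,(1+|j/n-x_0|/w)^{-2}.$$

*Proof.* Put $(j_1,j_2,j_3)=(a,j-a,n-j)$ and $x_l=j_l/n$. For independent uniform phases $\phi_l$, set
$$\zeta_l=x_le^{i\phi_l},\qquad Z=\zeta_1+\zeta_2+\zeta_3,\qquad z=\frac{\zeta_1+\zeta_2}Z,\qquad z'=\frac{\zeta_1}Z.$$
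Homogenising the Bernstein expansion and extracting a Fourier coefficient gives
$$\varpi\,[f(u)g(F)]_n(a,j)=\mathbb E\big[Z^nf(z)g(z')e^{-i\sum_lj_l\phi_l}\big],\qquad \varpi=\frac{n!}{j_1!j_2!j_3!}\prod_lx_l^{j_l}.$$

*Cancelling the normalisation.* Let $j',j''$ be the two smaller counts. Stirling's formula gives $\varpi\ge C^{-1}((1+j')(1+j''))^{-1/2}$. The largest $x_l$ is at least $1/3$, and
$$|Z|^2=1-2\sum_{l<m}x_lx_m\big(1-\cos(\phi_l-\phi_m)\big).$$
Measuring phases from that of the largest count, we get
$$|Z|^{\varepsilon n}\le\exp\Big(-\frac\varepsilon3\big[j'(1-\cos\phi')+j''(1-\cos\phi'')\big]\Big).$$
Hence $\mathbb E|Z|^{\varepsilon n}\le C\varpi$. The coefficient is therefore at most $C\sup|Z|^{(1-\varepsilon)n}|f(z)g(z')|$ in absolute value.

*Locating $z$.* Define $t\ge0$ by $\cosh t=1/|Z|$, and write $x=j/n$. Both $z$ and $z'$ lie in the ellipse of F3. Also $|z|\le x\cosh t$ and $|1-z|=(1-x)\cosh t$, so
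$$|z-x|^2=(1-x)|z|^2+x|1-z|^2-x(1-x)\le x\sinh^2t.$$
Using $\sqrt x\le\sqrt{x_0}+\sqrt{|x-x_0|}$ gives
$$|x-x_0|\le2|z-x_0|+2\sqrt{x_0}\sinh t+\sinh^2t.$$
By the condition on $w$,
$$1+|x-x_0|/w\le2(1+|z-x_0|/w)(1+d\sinh t)^2.$$

*The exponent.* Apply F3 to $g$, to $f$ and to $f(u)(u-x_0)^2/w^2$. Since $(1+d\sinh t)^4\le Ce^{(4+\varepsilon d)t}$, and eventually $\varepsilon d\ge6$,
$$|f(z)g(z')|\le C(1+|x-x_0|/w)^{-2}e^{(1-2\varepsilon)dt}.$$
Eventually $(1-\varepsilon)n\ge(1-2\varepsilon)M$. The remaining factor is therefore at most
$$\sup_{t\ge0}\big(e^{dt}\cosh^{-M}t\big)^{1-2\varepsilon}=e^{(1-2\varepsilon)MI(d/M)}=\Theta.\qquad∎$$

*Proof of Proposition 5.1.*

*Bias.* Given a record with $U_i=u$, the other $M-1$ records are trinomial with probabilities $(F_v(u),u-F_v(u),1-u)$. Thus
$$\mathbb E\widehat\Gamma_{\rm pool}=N\int_0^1\!\!\int_0^1q_v(u)H(F_v(u),u)\,dv\,du=N\int_0^1Q\gamma+O(r^4/c),$$
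by (13) and $\int|Q|\le Cp$.

Substitute $u=p+hs$, setting $\gamma=0$ outside $[0,1]$. Lemma B.4 and dominated convergence give, uniformly in $\mu$,
$$\mathbb E\widehat\Gamma_{\rm pool}-\Gamma(\mu)=Nh\Big(\int\gamma(p+hs)\,\omega(s)\,ds+o(1)\Big).$$
Apply Lemma 3.3 with $\eta=\sqrt{h/N}$, and extend $\psi$ by its endpoint values. Since $N\eta\to0$ and $\eta/h\to\infty$, replacing $\gamma$ by $\psi$ changes the integral by $o(1)$. Inequality (10) and Lemma B.3 give the stated bias.

*The effect of one record.* Define
$$\delta_j=\max_{a\le j}|b(a,j+1)-b(a,j)|,\qquad \Psi(J)=\max_{j\ge J,\ a\le j}|b(a,j)|+\sum_{j\ge J}\delta_j.$$
Fix a level $v$. Let $j_0<j_1<\cdots$ be the positions of the good records, counting the top position as zero. The level's contribution to (6) is $(N/M)S$, where $S=\sum_ab(a,j_a)$. Delete the record in position $J$, and recompute $S$ with the same array $b$.

- If the record is not good, every $j_a>J$ falls by one. The change is at most $\sum_{j\ge J}\delta_j$.
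- If it is good, the last term of $S$ disappears. Every other $j_a\ge J$ is replaced by $j_{a+1}-1$, with the first index $a$ unchanged. The intervals $[j_a,j_{a+1}-1]$ are disjoint, so the change is at most $\Psi(J)$.

The Efron–Stein inequality states that $\operatorname{Var}S\le\sum_i\mathbb E(S-S_i)^2$ whenever $S_i$ is a function of the records other than $i$ (Boucheron et al., 2013, Theorem 3.1). Each position is occupied exactly once. Minkowski's inequality over $v$ then gives
$$\operatorname{Var}\widehat\Gamma_{\rm pool}\le\frac{N^2}{M^2}\sum_{J=0}^{M-1}\Psi(J)^2. \tag{14}$$

*Summing the effects.* Lemma B.5 and (12) give $|b(a,j)|\le C\Theta(1+j/(Mp))^{-2}$. Differentiating the Bernstein expansion gives
$$b(a,j+1)-b(a,j)=\frac{[\partial_uH]_{M-2}(a,j)}{M-1},$$
where $\partial_uH=Q'(u)G(F)-Q'(u)G(u)-Q(u)G'(u)$. Apply Lemma B.5 to each term, using (11) and (12):
$$\delta_j\le C\Theta\sum_{(x_0,w)\in\{(p,h),\,(0,1/N)\}}\frac1{Mw}\Big(1+\frac{|j/(M-2)-x_0|}w\Big)^{-2}.$$

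In both terms, $x_0\le p$ and $d^{-2}\le w\le p$ by (8). Hence $1/(Mp)\le1/(Mw)\le\ell$ by (2). Bounding each tail sum by its integral plus its largest term yields
$$\Psi(J)\le\frac{C\Theta\ell}{1+J/(Mp)},\qquad \sum_J\Psi(J)^2\le C\Theta^2\ell^2(1+Mp)\le C\Theta^2\ell^3Mp.$$
Substitute this into (14), and use $N^2p=cN$ and $1/M\le\ell/d^2$. ∎

### B.4 The consistency boundary

*Proof of Corollary 3.2.* By (2), the stated condition is $r=\sqrt{cN}/d\to0$. Theorem 3.1 gives sufficiency.

Suppose instead that along a subsequence $r$ stays bounded away from zero while the risk tends to zero. Put $\rho=\sqrt{\mathrm{Risk}_{\rm all}}+1/P$. Let $M'>M$ be the first pool size at which $\sqrt{cN}/d(M',P)\le\rho$. By (2), adding one record changes $d$ by at most a constant factor, so this ratio is of order $\rho$.

Theorem 3.1 makes the risk at $M'$ of order $\rho$. Extra records can be discarded, so the risk at $M$ is at least as large. This contradicts $\mathrm{Risk}_{\rm all}\le\rho^2$. ∎

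### B.5 The primary protocol

*Proof of Proposition 6.1.* Let $X$ count the pool's top-block records, and let $m$ be the protocol's shortlist size. They are independent $\mathrm{Bin}(M,p)$ variables.

Given $X\ge j$, admitting the $j$-th record adds one to the gain exactly when it is drawn and correct, some higher record is drawn, and all higher drawn records are wrong. This has probability $g_j$. Records below position $X$ add nothing. The population shortlist admits the top $X$ records, while the protocol gains only from the top $\min\{X,m\}$. Since $\Pr[\min\{X,m\}\ge j]=\pi_j^2$, part 1 follows.

In part 2, $K_j$ converges in law to $\mathrm{Bin}(j-1,1/\lambda)$. Therefore
$$g_j\to\frac a\lambda\big[(1-a/\lambda)^{j-1}-(1-1/\lambda)^{j-1}\big],\qquad\pi_j\to\Pr[\mathrm{Poisson}(\lambda c)\ge j].$$
The sums converge by domination, since $g_j\le1$ and $\pi_j\le(Mp)^j/j!$. Every term of $\sum_jg_j\pi_j(1-\pi_j)$ is nonnegative, and the term $j=2$ has a positive limit.

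For (7), regret equals the ceiling on this law, and the protocol estimates regret without bias. As $P\to\infty$, the reported share thus tends to $\sum_jg_j\pi_j^2/\sum_jg_j\pi_j$. Insert the limits above with $\lambda=4$ and $c=1$, and let $a\to0$. The denominator evaluates by $\sum_j(1-(3/4)^{j-1})\pi_j=4/e$.

For part 3, put $\sigma^2=Mp(1-p)\to\infty$ and fix $A>0$. Sampling $N-1$ of $M-1$ two-coloured records with and without replacement differs by $O(N/M)$ in total variation (Diaconis & Freedman, 1980). For $|j-Mp|\le A\sigma$, we also have $N|(j-1)/(M-1)-p|\to0$. On this range $K_j$ is therefore within $o(1)$ of $\mathrm{Bin}(N-1,p)$ in total variation, and $g_j=(N/M)(L_{\rm mon}+o(1))$ uniformly.

With $\Phi$ the standard normal distribution function, the central limit theorem gives
$$\sum_jg_j\pi_j(1-\pi_j)\ge\frac{N\sigma}M\Big(L_{\rm mon}\int_{-A}^A\Phi(1-\Phi)-o(1)\Big).$$
Let $A\to\infty$, and use $\int_{\mathbb R}\Phi(1-\Phi)=1/\sqrt\pi$ and $N\sigma/M=\sqrt{c(N-c)/M}$. ∎
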